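\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\col}{col}

\title{Support Entropy and Optimal Localization Bounds\\ for Generalized Ridge Refitting of the Lasso}
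\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A generalized ridge refit lowers the prediction error of the Lasso by a nonnegative gain minus a noise term. \citet{liu2026b} bounded the mean of the noise term by counting the signed models near a reference support. That bound grows linearly in the size of the support even when only a few variables are in doubt, and it involves spectral factors of all attainable models. We show that, for every design, signal and sub-Gaussian noise law, the signs need not be counted: up to a term that is exponentially small in the tuning level, the entropy of the signed model is at most twice that of the unsigned support. This yields bounds on the noise term, in expectation and in probability, that require no localization event and no eigenvalue condition. It also strengthens the earlier bound term by term, and we prove that the new local term has the exact worst case order. For least squares refitting, the noise term is controlled by the support entropy and the omitted signal. A version of the bound can be computed from the data.
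\end{abstract}

\section{Introduction}
\label{sec:intro}

The penalty that allows the Lasso \citep{tibshirani1996} to select variables also shrinks the coefficients that it keeps. A common remedy is to refit on the selected columns \citep{belloni2013,chzhen2019}, and \citet{liu2026b} placed many such refits in one family. If \(E\) is the equicorrelation set of the Lasso \(\bL\) at level \(\lambda\), \(s\) its sign vector and \(\Sigma_E=X_E^\top X_E/n\), the refit with penalty matrix \(A\) is
\begin{align*}
\hat\beta_A=\bL+\hat\delta_A,\qquad
(\Sigma_E+A^\top A)\hat\delta_{A,E}=\lambda s,\qquad \hat\delta_{A,-E}=0.
\end{align*}
In the model \(y=X\beta_0+\varepsilon\), its improvement over the Lasso is
\begin{align*}
\Delta\coloneqq\frac1n\|X(\bL-\beta_0)\|_2^2-\frac1n\|X(\hat\beta_A-\beta_0)\|_2^2=H-N,
\qquad N\coloneqq\frac2n\langle X\hat\delta_A,\varepsilon\rangle,
\end{align*}
where the gain \(H\) is nonnegative. The noise term \(N\) need not be centered, because \((E,s)\) depends on \(\varepsilon\).

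The main result of \citet[Proposition~6.2]{liu2026b} is a bound on \(\E N\). Suppose that \(E\) differs from a reference support of size \(s_0\) in at most \(r\leq s_0\) places, that \((E,s)\) differs from the reference model with probability \(q\), and that certain spectral factors are bounded. For noise with sub-Gaussian parameter \(\sigma\), the bound is then
\begin{align}
|\E N|\lesssim\frac{\sigma\lambda}{\sqrt n}\sqrt{s_0}\;q\,\sqrt{s_0+r\log(ep/r)+\log(1/q)}.
\label{eq:old}
\end{align}
If localization can fail, a second term is added, which involves the worst spectral factor over all attainable models. The summand \(s_0\) under the last root counts sign vectors. It prevents \eqref{eq:old} from improving once \(r\log(ep/r)\) falls below \(s_0\).

We show that this count is unnecessary. Let \(\Ent(E)\) be the Shannon entropy of the unsigned set \(E\). For every design with \(\|X_j\|_2^2\leq n\), every signal and every family of penalty matrices, we prove
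\begin{align}
|\E N|\leq2\sqrt{\I\,\E H},\qquad\text{where}\quad
\I\leq\frac{4\sigma^2}{n}\Bigl\{\Ent(E)+e^{1-n\lambda^2/\sigma^2}\,\E|E|\Bigr\}.
\label{eq:new}
\end{align}
Here \(\Ent(E)\leq d\log(ep/d)\), where \(d\) is the expected Hamming distance from \(E\) to any fixed set. In particular \(\E\Delta\geq\frac12\E H-2\I\). At the usual tuning level, this remainder is small whenever the selected set is stable, however large that set is and however badly the design is conditioned.

Under the hypotheses of \citet{liu2026b}, the same argument replaces the summand \(s_0\) in \eqref{eq:old} by \(s_0e^{-n\lambda^2/\sigma^2}\) and removes the need to control the global spectral factor. For bounded \(r\) and fixed \(q\), this saves a factor of order \(\sqrt{1+s_0/\log p}\), and a matching lower bound shows that nothing more can be saved. For least squares refitting, the factor \(\lambda\sqrt{s_0}\) can be replaced as well. When the selected columns capture the signal, the noise term is \(O(\sigma^2r\log(ep/r)/n)\) at the usual tuning level.

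The proofs rest on one geometric observation. Each signed model can be selected only if the noise falls in a certain half-space, and for a given support only a few of these half-spaces can be close to the origin. We combine this with the entropy method of \citet{russo2020} for selection bias.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:signs} studies the probabilities of signed models. Section~\ref{sec:noise} bounds the noise term and discusses related work. Section~\ref{sec:lower} contains the lower bounds. Three elementary lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Setup and Notation}
\label{sec:setup}

We observe \(y=\mu+\varepsilon\in\R^n\). The linear model is the case \(\mu=X\beta_0\), but the upper bounds hold for every deterministic \(\mu\), with \(\mu\) in place of \(X\beta_0\) in the definition of \(\Delta\). The design \(X\in\R^{n\times p}\) and the level \(\lambda>0\) are deterministic. We take \(\|X_j\|_2^2\leq n\) for all \(j\), which can always be arranged by rescaling \(X\), \(\lambda\) and \(A\) by a common factor.

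For \(F\subseteq[p]\), let \(P_F\) be the orthogonal projection onto \(\col(X_F)\), and put \(P_F^\perp=I_n-P_F\) and \(\Sigma_F=X_F^\top X_F/n\). Entropies use natural logarithms, and \(h\) is the binary entropy function. For \(0\leq x\leq p\), let \(\psi_p(x)=x\log(ep/x)\), with \(\psi_p(0)=0\). We use the standard bound \(\sum_{j\leq r}\binom pj\leq e^{\psi_p(r)}\). The symbols \(\lesssim\) and \(\asymp\) hide universal constants.

\begin{assumption}[Sub-Gaussian noise]
\label{ass:noise}
There is \(\sigma>0\) such that \(\E\exp\langle u,\varepsilon\rangle\leq\exp(\sigma^2\|u\|_2^2/2)\) for all \(u\in\R^n\).
\end{assumption}

This is the noise assumption of \citet{liu2026b}, and it is in force throughout. It implies \(\E\varepsilon=0\) and allows dependent coordinates. We write
\begin{align*}
t\coloneqq\frac{\sqrt n\,\lambda}{\sigma},\qquad
\kappa_\theta\coloneqq\exp\{1-2(1-\theta)t^2\},\qquad 0<\theta\leq1.
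\end{align*}

\begin{definition}[Signed models]
Let \(\bL\) minimize \(\|y-X\beta\|_2^2/(2n)+\lambda\|\beta\|_1\), and let \(R=y-X\bL\) be the residual, which is unique. Put
\begin{align*}
E=\{j:|X_j^\top R|=n\lambda\},\qquad s=\operatorname{sign}(X_E^\top R).
\end{align*}
A pair \((F,z)\) is \emph{attainable} if it equals \((E,s)\) for some \(y\). Its probability is \(\pi_{F,z}=\Pb(E=F,s=z)\). Let \(\bar\beta\) be a Lasso solution for the noiseless response \(\mu\), and put
\begin{align*}
\bar R=\mu-X\bar\beta,\qquad B=\|\bar R\|_2^2/n.
\end{align*}
\end{definition}

The KKT conditions state that \(X^\top R/(n\lambda)\in\partial\|\bL\|_1\). Hence \(\bL\) is supported on \(E\). For attainable \((F,z)\), let \(v_{F,z}\) be the unique vector in \(\col(X_F)\) with \(X_F^\top v_{F,z}=n\lambda z\). Then
\begin{align}
R=v_{E,s}+P_E^\perp y.
\label{eq:residual}
\end{align}

\begin{definition}[Generalized ridge refit]
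A \emph{penalty family} assigns to each attainable \((F,z)\) a deterministic matrix \(A_{F,z}\) with \(|F|\) columns. With \(A=A_{E,s}\), the correction \(\hat\delta_A\) minimizes
\begin{align*}
\frac1{2n}\|R-X\delta\|_2^2+\frac12\|A\delta_E\|_2^2\quad\text{subject to }\delta_{-E}=0.
\end{align*}
\end{definition}

The normal equations are \((\Sigma_E+A^\top A)\hat\delta_{A,E}=\lambda s\). Any two solutions differ by a null vector of \(X_E\), so \(X\hat\delta_A=w_{E,s}\) for deterministic vectors \(w_{F,z}\). We omit the subscripts of such vectors when they are evaluated at \((E,s)\). Since \(X\bL-\mu=\varepsilon-R\), expanding the squares gives the decomposition of \citet{liu2026b},
\begin{align}
\Delta=H-N,\qquad H=\frac{2\langle v,w\rangle-\|w\|_2^2}{n},\qquad N=\frac2n\langle w,\varepsilon\rangle.
\label{eq:decomp}
\end{align}
Least squares refitting has \(A=0\) and \(w=v\), and we mark it by the subscript \(\LS\). The normal equations give \(\langle v,w\rangle=\|w\|_2^2+n\|A\hat\delta_{A,E}\|_2^2\). Together with \(nH=\|v\|_2^2-\|v-w\|_2^2\), this shows that
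\begin{align}
\|w\|_2^2/n\leq H\leq H_{\LS}=\|v\|_2^2/n.
\label{eq:gain}
\end{align}

\section{The Probabilities of Signed Models}
\label{sec:signs}

For each attainable \((F,z)\), define the deterministic vector
\begin{align}
g_{F,z}\coloneqq v_{F,z}+P_F^\perp\mu-\bar R.
\label{eq:g}
\end{align}
It is the error made when formula \eqref{eq:residual} for the model \((F,z)\) is used to compute the noiseless residual. The next lemma shows that a model with a large error is rarely selected.

\begin{lemma}[Half-space containment]
\label{lem:half}
Whenever \((E,s)=(F,z)\),
\begin{align}
\bigl\langle(P_F-P_F^\perp)g_{F,z},\,\varepsilon\bigr\rangle\geq\|g_{F,z}\|_2^2.
\label{eq:half}
\end{align}
Consequently \(\|g_{E,s}\|_2\leq\|P_{[p]}\varepsilon\|_2\), and
\begin{align}
\pi_{F,z}\leq\exp\{-\|g_{F,z}\|_2^2/(2\sigma^2)\}.
\label{eq:cell}
\end{align}
\end{lemma}

\begin{proof}
Write \(g=g_{F,z}\). By \eqref{eq:residual},
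\begin{align*}
R-\bar R=g+P_F^\perp\varepsilon,\qquad
X(\bL-\bar\beta)=\varepsilon-(R-\bar R)=P_F\varepsilon-g.
\end{align*}
The KKT conditions and the monotonicity of the subdifferential of \(\|\cdot\|_1\) give
\begin{align*}
0\leq\langle R-\bar R,X(\bL-\bar\beta)\rangle=\langle g,(P_F-P_F^\perp)\varepsilon\rangle-\|g\|_2^2,
\end{align*}
which is \eqref{eq:half}. The matrix \(P_F-P_F^\perp\) is orthogonal, so \eqref{eq:cell} is the Chernoff bound for the half-space \eqref{eq:half}. Finally, \(g=v_{F,z}-P_F\mu+X\bar\beta\) lies in \(\col(X)\), and so does \((P_F-P_F^\perp)g=2P_Fg-g\). We may therefore replace \(\varepsilon\) by \(P_{[p]}\varepsilon\) in \eqref{eq:half} and apply the Cauchy--Schwarz inequality.
\end{proof}

For a fixed support, the vectors \(v_{F,z}\) are well separated, whatever the correlations between the columns. This allows us to sum \eqref{eq:cell} over all sign vectors.

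\begin{proposition}[Summation over signs]
\label{prop:sum}
For every \(F\subseteq[p]\) and \(0<\theta\leq1\),
\begin{align*}
\sum_{z:\,\pi_{F,z}>0}\pi_{F,z}^{1-\theta}\leq\exp(\kappa_\theta|F|).
\end{align*}
\end{proposition}

\begin{proof}
We may assume that \(F\) is nonempty and attainable. Choose \(F'\subseteq F\) such that the columns of \(X_{F'}\) form a basis of \(\col(X_F)\), and let \(k=|F'|\). Gram--Schmidt orthogonalization gives \(X_{F'}/\sqrt n=QU\), where \(Q^\top Q=I_k\) and \(U\) is upper triangular with \(0<U_{jj}\leq1\). For \(\zeta\in\{-1,1\}^k\), let \(c(\zeta)\) solve
\begin{align*}
U^\top c(\zeta)=t\zeta,
\end{align*}
and put \(\bar c=Q^\top\bar R/\sigma\).

If \((F,z)\) is attainable, then \(v_{F,z}=\sigma Qc(z_{F'})\). Thus \(z_{F'}\) determines \(v_{F,z}\), and hence \(z\). Moreover \(Q^\top g_{F,z}=\sigma\{c(z_{F'})-\bar c\}\). By \eqref{eq:cell}, the sum in the statement is at most
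\begin{align*}
\sum_{\zeta\in\{-1,1\}^k}\ \prod_{j=1}^k\exp\Bigl\{-\frac{1-\theta}{2}\bigl(c_j(\zeta)-\bar c_j\bigr)^2\Bigr\}.
\end{align*}
Since \(U^\top\) is lower triangular, \(c_j(\zeta)\) depends only on \(\zeta_1,\ldots,\zeta_j\). When \(\zeta_1,\ldots,\zeta_{j-1}\) are fixed, its two possible values differ by \(2t/U_{jj}\geq2t\). By Lemma~\ref{lem:two}, the sum of the \(j\)th factor over \(\zeta_j\) is then at most \(\exp(\kappa_\theta)\). Summing over \(\zeta_k,\zeta_{k-1},\ldots,\zeta_1\), in this order, gives the bound \(\exp(\kappa_\theta k)\).
\end{proof}

\begin{proposition}[Entropy of the signed model]
\label{prop:entropy}
For every \(0<\theta\leq1\),
\begin{align*}
\Ent(E,s)\leq\theta^{-1}\{\Ent(E)+\kappa_\theta\E|E|\}.
\end{align*}
\end{proposition}

\begin{proof}
Let \(\mathcal M\) be a collection of signed models, each of positive probability, with total probability \(q>0\). Jensen's inequality with weights \(\pi_{F,z}/q\) gives
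\begin{align}
\theta\sum_{(F,z)\in\mathcal M}\pi_{F,z}\log\frac1{\pi_{F,z}}
\leq q\log\Bigl(\frac1q\sum_{(F,z)\in\mathcal M}\pi_{F,z}^{1-\theta}\Bigr).
\label{eq:jensen}
\end{align}
Take for \(\mathcal M\) the models with a given support \(F\), so that \(q=\Pb(E=F)\). By Proposition~\ref{prop:sum}, the right side is at most \(q\log(1/q)+q\kappa_\theta|F|\). Now sum over \(F\).
\end{proof}

\section{Entropy Control of the Noise Term}
\label{sec:noise}

Define the \emph{selection cost}
\begin{align*}
\I\coloneqq\frac{2\sigma^2}{n}\inf_{0<\theta\leq1}\frac{\Ent(E)+\kappa_\theta\E|E|}{\theta}.
\end{align*}
Let \(S\subseteq[p]\) be any deterministic set and \(d=\E|E\triangle S|\). Subadditivity of entropy and concavity of \(h\) give
\begin{align*}
\Ent(E)\leq\sum_{j=1}^ph\bigl(\Pb(j\in E\triangle S)\bigr)\leq p\,h(d/p)\leq\psi_p(d).
\end{align*}
The choice \(\theta=1/2\) therefore yields
\begin{align}
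\I\leq\frac{4\sigma^2}{n}\bigl\{\psi_p(d)+e^{1-t^2}\E|E|\bigr\}.
\label{eq:Id}
\end{align}
For \(\lambda\geq\sigma\sqrt{2\log(p)/n}\), the second term in braces is at most \(e/p\).

\subsection{Expectation and deviation bounds}

For \(F,S\subseteq[p]\) with \(|F\triangle S|=r\), put \(L_S(F)=\psi_p(r)+\log\{(r+1)(r+2)\}\). Grouping the sets \(F\) by the value of \(r\) shows that \(\sum_Fe^{-L_S(F)}\leq1\).

\begin{theorem}[Noise term for an arbitrary design]
\label{thm:main}
Under Assumption~\ref{ass:noise}, the following statements hold for every \(X\), \(\mu\) and \(\lambda\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every penalty family,
\begin{align*}
|\E N|\leq2\sqrt{\I\,\E H}\leq2\sqrt{B\,\I}+2\I.
\end{align*}
\item Let \(S\subseteq[p]\) and \(u_{F,z}\in\R^n\) be deterministic, and let \(0<\theta\leq1\) and \(x>0\). With probability at least \(1-e^{-x}\),
\begin{align*}
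\langle u_{E,s},\varepsilon\rangle\leq\sigma\|u_{E,s}\|_2\sqrt{\frac2\theta\bigl\{L_S(E)+\kappa_\theta|E|+x\bigr\}}.
\end{align*}
In particular, for every penalty family, with probability at least \(1-2e^{-x}\),
\begin{align*}
|N|\leq4\sigma\sqrt{\frac Hn\bigl\{L_S(E)+e^{1-t^2}|E|+x\bigr\}}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Conditional means.}
For \(\pi_{F,z}>0\), let \(\bar\varepsilon_{F,z}=\E[\varepsilon\mid E=F,s=z]\). Jensen's inequality and Assumption~\ref{ass:noise} give
\begin{align*}
\pi_{F,z}\exp(\|\bar\varepsilon_{F,z}\|_2^2/\sigma^2)
\leq\E\exp(\langle\bar\varepsilon_{F,z},\varepsilon\rangle/\sigma^2)
\leq\exp\{\|\bar\varepsilon_{F,z}\|_2^2/(2\sigma^2)\}.
\end{align*}
Combining this with \eqref{eq:cell}, we get
\begin{align}
\max\{\|\bar\varepsilon_{F,z}\|_2^2,\ \|g_{F,z}\|_2^2\}\leq2\sigma^2\log(1/\pi_{F,z}).
\label{eq:surprisal}
\end{align}
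Averaging over \((E,s)\) and applying Proposition~\ref{prop:entropy} gives
\begin{align}
\E\|\bar\varepsilon\|_2^2\leq n\I,\qquad\E\|g\|_2^2\leq n\I.
\label{eq:moments}
\end{align}

\medskip\noindent\emph{Step 2: The expectation.}
Since \(w\) is a function of \((E,s)\), we have \(\E N=(2/n)\E\langle w,\bar\varepsilon\rangle\). The first inequality in (a) follows from the Cauchy--Schwarz inequality, \eqref{eq:gain} and \eqref{eq:moments}. Next, \eqref{eq:g} gives \(v=P_E(\bar R+g)\), so that
\begin{align}
\|w\|_2\leq\sqrt{nH}\leq\|v\|_2\leq\sqrt{nB}+\|g\|_2.
\label{eq:size}
\end{align}
Hence \(\sqrt{\E H}\leq\sqrt B+\sqrt\I\), which gives the second inequality.

\medskip\noindent\emph{Step 3: The deviation.}
Let \(x_F=[(2/\theta)\{L_S(F)+\kappa_\theta|F|+x\}]^{1/2}\). For \(\pi_{F,z}>0\),
\begin{align*}
\Pb\bigl(E=F,\ s=z,\ \langle u_{F,z},\varepsilon\rangle>\sigma\|u_{F,z}\|_2x_F\bigr)
\leq\min\{\pi_{F,z},e^{-x_F^2/2}\}\leq\pi_{F,z}^{1-\theta}e^{-\theta x_F^2/2}.
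\end{align*}
By Proposition~\ref{prop:sum}, the sum over \(z\) is at most \(e^{-L_S(F)-x}\). The sum over \(F\) is then at most \(e^{-x}\). For the last claim, take \(u_{F,z}=\pm w_{F,z}\) and \(\theta=1/2\), and use \eqref{eq:gain}.
\end{proof}

\paragraph{Consequences for prediction improvement.}
By part (a), every generalized ridge refit satisfies
\begin{align*}
\E\Delta\geq(1-\gamma)\E H-\I/\gamma,\qquad0<\gamma\leq1.
\end{align*}
In particular, no such refit has a risk that exceeds that of the Lasso by more than \(\I\).

The gain can also be bounded below without any condition on the columns outside \(S\). Suppose that \(A^\top A\preceq\tau\Sigma_E+\rho I\), and that \(X_S\neq0\). Testing multiples of the vector equal to \(s\) on \(E\cap S\) and zero elsewhere gives
\begin{align*}
H\geq H-\|A\hat\delta_{A,E}\|_2^2
=\max_\delta\{2\lambda s^\top\delta-\delta^\top(\Sigma_E+A^\top A)\delta\}
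\geq\frac{\lambda^2|E\cap S|}{(1+\tau)\|\Sigma_S\|_2+\rho}.
\end{align*}
Consider a sequence of problems in which the denominator is bounded, \(d=o(|S|)\), and \(t^2\gtrsim\log(ep/|S|)\to\infty\). Then \eqref{eq:Id} gives \(\I=o(\lambda^2|S|)\), and therefore \(\E\Delta/\E H\to1\).

\subsection{The localized form}
\label{subsec:local}

We now adopt the setting of \citet[Section~6]{liu2026b}. The columns are in general position, so every attainable \(X_F\) has full column rank and \(|F|\leq m_n\coloneqq\min\{n,p\}\). The matrices \(A_F\) depend only on the support. A reference model \((S_0,z_0)\) with \(|S_0|=s_0\) is fixed. Put
\begin{align*}
C_F=\Sigma_F+A_F^\top A_F,\qquad\Gamma_F=\|C_F^{-1}\Sigma_FC_F^{-1}\|_2,\qquad\Gamma_\varnothing=0,
\end{align*}
where \(C_{S_0}\) is assumed invertible, and let \(\Gamma_0=\Gamma_{S_0}\).

Fix an integer \(0\leq r\leq p\). Let \(\overline\Gamma_n\) be the maximum of \(\Gamma_F\) over attainable supports, and let \(\Gamma_n(r)\) be the maximum over those with \(|F\triangle S_0|\leq r\), or zero if there are none. With \(k_r=\min\{m_n,s_0+r\}\), define
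\begin{gather*}
b_0=\lambda\sqrt{s_0\Gamma_0},\qquad b(r)=\lambda\sqrt{k_r\Gamma_n(r)},\qquad\bar b=\lambda\sqrt{m_n\overline\Gamma_n},\\
q_r=\Pb\bigl((E,s)\neq(S_0,z_0),\ |E\triangle S_0|\leq r\bigr),
\end{gather*}
and let \(\delta_r\in[0,1]\) be an upper bound on \(\Pb(|E\triangle S_0|>r)\). Proposition~6.2 of \citet{liu2026b} states that
\begin{align}
|\E N|\lesssim{}&\frac{\sigma}{\sqrt n}\{b_0+b(r)\}\,q_r\sqrt{k_r+\psi_p(r)+\log(1/q_r)}\notag\\
&+\frac{\sigma}{\sqrt n}(b_0+\bar b)\,\delta_r\sqrt{m_n\log(ep/m_n)+\log(1/\delta_r)}.
\label{eq:liu}
\end{align}
Here and below, a term is zero if its factor \(q_r\) or \(\delta_r\) is zero.

\begin{theorem}[Localized bound]
\label{thm:local}
In this setting, put \(\eta_r=2\sigma\sqrt{\{m_n+\log(1/\delta_r)\}/n}\). For every \(r\),
\begin{align*}
|\E N|\leq{}&\frac{4\sigma}{\sqrt n}\{b_0+b(r)\}\,q_r\sqrt{k_re^{1-t^2}+\psi_p(r)+\log(1/q_r)}\\
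&+2\delta_r\eta_r\bigl(b_0+\min\{\bar b,\ \sqrt B+\eta_r\}\bigr).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: Centering.}
As in \citet{liu2026b}, put \(w_0=\lambda X_{S_0}C_{S_0}^{-1}z_0\) and write
\begin{align*}
\E N=\frac2n\E\langle w-w_0,\varepsilon\rangle.
\end{align*}
The integrand vanishes when \((E,s)=(S_0,z_0)\). From \(w_{F,z}=\lambda X_FC_F^{-1}z\) we get \(\|w_{F,z}\|_2^2\leq n\lambda^2|F|\Gamma_F\). Thus \(\|w\|_2\leq\sqrt n\,\bar b\) always, and \(\|w\|_2\leq\sqrt n\,b(r)\) when \(|E\triangle S_0|\leq r\). In the same way, \(\|w_0\|_2\leq\sqrt n\,b_0\).

\medskip\noindent\emph{Step 2: Models within distance \(r\).}
Let \(\Omega\) be the event that defines \(q_r\), and assume \(q_r>0\). It is determined by \((E,s)\) and involves at most \(e^{\psi_p(r)}\) supports, each of size at most \(k_r\). Apply \eqref{eq:surprisal}, \eqref{eq:jensen} and Proposition~\ref{prop:sum} with \(\theta=1/2\) to obtain
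\begin{align*}
\E[\|\bar\varepsilon\|_2^2\one_\Omega]\leq4\sigma^2q_r\{k_re^{1-t^2}+\psi_p(r)+\log(1/q_r)\}.
\end{align*}
The contribution of \(\Omega\) to \(\E N\) is \((2/n)\E[\langle w-w_0,\bar\varepsilon\rangle\one_\Omega]\). Its absolute value is at most
\begin{align*}
\frac{2}{\sqrt n}\{b_0+b(r)\}\bigl(q_r\,\E[\|\bar\varepsilon\|_2^2\one_\Omega]\bigr)^{1/2},
\end{align*}
which gives the first term.

\medskip\noindent\emph{Step 3: The remaining models.}
Let \(\Omega'=\{|E\triangle S_0|>r\}\) and \(Z=\|P_{[p]}\varepsilon\|_2/\sqrt n\). Lemma~\ref{lem:rare} gives \(\E[Z^2\one_{\Omega'}]\leq\delta_r\eta_r^2\), and hence \(\E[Z\one_{\Omega'}]\leq\delta_r\eta_r\). Since \(w-w_0\in\col(X)\), the contribution of \(\Omega'\) is at most
\begin{align*}
2\,\E\bigl[(b_0+\|w\|_2/\sqrt n)\,Z\,\one_{\Omega'}\bigr]
\end{align*}
in absolute value. We have \(\|w\|_2/\sqrt n\leq\bar b\). By \eqref{eq:size} and Lemma~\ref{lem:half}, we also have \(\|w\|_2/\sqrt n\leq\sqrt B+Z\). These two bounds give the two entries of the minimum.
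\end{proof}

\begin{remark}[Comparison]
Each term in Theorem~\ref{thm:local} is at most a universal multiple of its counterpart in \eqref{eq:liu}, so the theorem implies \eqref{eq:liu}. In the first term, the sign count \(k_r\) is multiplied by \(e^{1-t^2}\). In the second, the factor \(\log(ep/m_n)\) has disappeared, and the term stays bounded as \(\overline\Gamma_n\to\infty\), even for least squares refitting.
\end{remark}

\subsection{Least squares and Gram proportional refitting}

For least squares refitting, the correction is close to the deterministic vector \(\bar R\) unless part of the signal has been left out. Define the \emph{omitted signal}
\begin{align*}
M\coloneqq\frac1n\E\|P_E^\perp\mu\|_2^2.
\end{align*}
In the linear model, the integrand is zero whenever \(E\) contains the support of \(\beta_0\).

\begin{theorem}[Least squares refitting]
\label{thm:ls}
For every \(X\), \(\mu\) and \(\lambda\),
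\begin{align}
|\E N_{\LS}|\leq2\I+2\sqrt{\I M},\qquad
\bigl|\sqrt{\E H_{\LS}+M}-\sqrt B\bigr|\leq\sqrt\I.
\label{eq:ls}
\end{align}
For \(A^\top A=\tau\Sigma_E\) with a fixed \(\tau\geq0\), the noise term satisfies the first bound divided by \(1+\tau\). Moreover, the improvement \(\Delta\) of every penalty family satisfies
\begin{align}
\E\Delta\leq\E\Delta_{\LS}+\I.
\label{eq:oracle}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:g}, \(v=\bar R+g-P_E^\perp\mu\). Since \(\bar R\) is deterministic,
\begin{align*}
\E N_{\LS}=\frac2n\E\langle g-P_E^\perp\mu,\bar\varepsilon\rangle,
\end{align*}
and \eqref{eq:moments} gives the first bound. The vectors \(v\) and \(P_E^\perp\mu\) are orthogonal, so \(n(\E H_{\LS}+M)=\E\|\bar R+g\|_2^2\). The second bound now follows from Minkowski's inequality and \eqref{eq:moments}. A Gram proportional penalty has \(w=v/(1+\tau)\).

Finally, conditioning \eqref{eq:decomp} on \((E,s)\) gives
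\begin{align*}
n\E\Delta=\E\|v-\bar\varepsilon\|_2^2-\E\|v-\bar\varepsilon-w\|_2^2.
\end{align*}
The first expectation does not depend on the penalty. The second is nonnegative, and for \(w=v\) it equals \(\E\|\bar\varepsilon\|_2^2\leq n\I\).
\end{proof}

\begin{remark}[Size of the remainder]
Take \(\lambda\geq\sigma\sqrt{2\log(p)/n}\), and suppose that \(d=O(1)\) and \(M=O(\sigma^2\log(p)/n)\). Then \eqref{eq:ls} gives \(|\E N_{\LS}|=O(\sigma^2\log(p)/n)\), for any \(s_0\). When \(q_r\) and \(\Gamma_0\) are of constant order, the right side of \eqref{eq:liu} is at least of order \(\sigma^2s_0\sqrt{\log p}/n\). Inequality \eqref{eq:oracle} says that, in this regime, no penalty family improves on least squares by more than \(O(\sigma^2\log(p)/n)\), even if the family is chosen with knowledge of \(\mu\).
\end{remark}

\subsection{A bound computed from the data}

The quantities \(q_r\), \(\delta_r\) and \(\I\) are unknown in practice. Since Theorem~\ref{thm:main} holds for every mean vector, it can be applied conditionally, with a reference support computed from part of the sample.

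Partition \([n]\) into \(K\) fixed folds. Let \(E^{(k)}\) be any support computed without the responses in fold \(k\), for example the Lasso support on the other folds. For \(0<\alpha<1\), put
\begin{align*}
\hat\I=\frac{4\sigma^2}{n}\sum_{k=1}^K\bigl\{L_{E^{(k)}}(E)+e^{1-t^2}|E|+\log(K/\alpha)\bigr\}.
\end{align*}
If a valid \(\sigma\) is known, both \(\hat\I\) and \(H\) can be computed from the data.

\begin{proposition}[Certified improvement]
\label{prop:data}
Suppose also that the noise vectors of the \(K\) folds are independent. For every penalty family,
\begin{align*}
\Pb\Bigl(\Delta\geq H-2\sqrt{\hat\I H}\Bigr)\geq1-\alpha.
\end{align*}
Let \(\hat c=\bigl(1-(\hat\I/H_{\LS})^{1/2}\bigr)_+\), with \(\hat c=0\) if \(H_{\LS}=0\). With probability at least \(1-\alpha\), the estimator \((1-\hat c)\bL+\hat c\,\hat\beta_{\LS}\) improves on the Lasso by at least
\begin{align*}
\bigl(H_{\LS}^{1/2}-\hat\I^{1/2}\bigr)_+^2\geq0.
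\end{align*}
\end{proposition}

\begin{proof}
For \(u\in\R^n\), let \(u^{(k)}\) agree with \(u\) on fold \(k\) and vanish elsewhere. Condition on the noise outside fold \(k\). Then \(E^{(k)}\) is fixed, \(y\) has the fixed mean \(\mu+\varepsilon-\varepsilon^{(k)}\), and \(\varepsilon^{(k)}\) satisfies Assumption~\ref{ass:noise}. Apply Theorem~\ref{thm:main}(b) with
\begin{align*}
S=E^{(k)},\qquad u_{F,z}=w_{F,z}^{(k)},\qquad\theta=1/2,\qquad x=\log(K/\alpha).
\end{align*}
With probability at least \(1-\alpha\), the resulting bounds hold for all \(k\). On that event, the Cauchy--Schwarz inequality gives
\begin{align*}
\langle w,\varepsilon\rangle=\sum_k\langle w^{(k)},\varepsilon^{(k)}\rangle\leq\|w\|_2\sqrt{n\hat\I}.
\end{align*}
By \eqref{eq:gain}, \(N\leq2(\hat\I H)^{1/2}\), which is the first claim.

On the corresponding event for least squares, \eqref{eq:decomp} shows that the correction \(cv\) has improvement at least \((2c-c^2)H_{\LS}-2c(\hat\I H_{\LS})^{1/2}\), simultaneously for all \(c\geq0\). Substituting \(c=\hat c\) gives the second claim.
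\end{proof}

\subsection{Relation to earlier work}

The estimator, the decomposition \eqref{eq:decomp} and the centering at a reference model are due to \citet{liu2026b}. For isotropic penalties, \citet{liu2026a} controls the noise term through \(\|X_E^\top\varepsilon\|_\infty\), and obtains an improvement when \(\lambda\) is large relative to the noise correlations. \citet{belloni2013} analyze least squares refitting by uniform bounds over sparse models. Their complexity term is of order \(s_0+\hat m\log p\), where \(\hat m\) is the number of false selections, so it also retains \(s_0\). For Gaussian noise, \(n\E N_{\LS}/(2\sigma^2)\) is the search degrees of freedom of \citet{tibshirani2015}, for which \citet{mikkelsen2018} derived a Stein type formula. Theorem~\ref{thm:ls} bounds this quantity for every design.

Bounding selection bias by entropy is the method of \citet{russo2020}, and our bound on \(\bar\varepsilon\) in \eqref{eq:surprisal} is a version of it. Applied directly, the method gives \(\Ent(E,s)\), which counting alone bounds only by \(\Ent(E)+\E|E|\log2\). The new ingredients are Lemma~\ref{lem:half} and Proposition~\ref{prop:sum}. They remove the last summand and also control the size of the correction.

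The polyhedral geometry behind \eqref{eq:residual} is described by \citet{tibshirani2012}. It is used by \citet{lee2016} for exact conditional inference under Gaussian noise. The noiseless Lasso serves as a point of comparison in \citet{vandegeer2018} and \citet{zhao2021}. Summing Gaussian weights along a Gram--Schmidt basis is a device from lattice algorithms; see \citet{klein2000}. The use of the other folds in Proposition~\ref{prop:data} follows the data dependent priors of \citet{ambroladze2006} and \citet{mhammedi2019}.

\section{Optimality of the Bounds}
\label{sec:lower}

\subsection{The worst case at a given radius}

We show that the local term of Theorem~\ref{thm:local} has the correct order jointly in \(s_0\), \(r\), \(q\), \(p\) and \(\lambda\).

\begin{theorem}[Exact order under localization]
\label{thm:lower}
Let \(n=p\), \(s_0\geq5\), \(2\leq r\leq s_0\leq p/3\) and \(0<q\leq1\), and suppose that
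\begin{align*}
t^2\geq\max\{2\log(2p/r),\ (4/r)\log(1/q)\}.
\end{align*}
Let \(\mathcal P\) consist of all designs, vectors \(\beta_0\), noise laws and penalty families as in Section~\ref{subsec:local} for which \((S_0,z_0)\) is the signed support of \(\beta_0\), \(|S_0|=s_0\), \(|E\triangle S_0|\leq r\) almost surely, \(q_r\leq q\), and \(\max\{\Gamma_0,\Gamma_n(r)\}\leq80\). Then
\begin{align*}
\sup_{\mathcal P}|\E N|\asymp\frac{\sigma\lambda}{\sqrt n}\sqrt{s_0}\;q\,\sqrt{\psi_p(r)+\log(1/q)},
\end{align*}
and least squares refitting attains this order. If \(q=1\), then for every \(0<M_*\leq\lambda^2(s_0-1)\) there is a member of \(\mathcal P\) with \(M_*/4\leq M\leq M_*\) and
\begin{align*}
\E N_{\LS}\asymp\I+\sqrt{\I M}.
\end{align*}
\end{theorem}

\begin{proof}
The assumptions give
\begin{align}
k_re^{1-t^2}\leq2es_0\{r/(2p)\}^2\leq r\leq\psi_p(r).
\label{eq:small}
\end{align}
The upper bound follows from Theorem~\ref{thm:local} with \(\delta_r=0\), because \(x\sqrt{c+\log(1/x)}\) increases on \((0,1]\) for \(c\geq1\).

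For the lower bounds, we work with \(x_j=X_j/\sqrt n\) and \(\xi=\varepsilon/\sigma\). In these units the Lasso minimizes \(\frac12\|y/\sigma-\sum_jb_jx_j\|_2^2+t\|b\|_1\). Put
\begin{align*}
\ell=r-1,\qquad D=\lfloor(p-s_0)/\ell\rfloor,\qquad a=\sqrt{2\max\{\log D,\ \ell^{-1}\log(1/q)\}}.
\end{align*}
Then \(\ell\geq r/2\) and \(\max\{2,p/(3r)\}\leq D\leq2p/r\). In particular \(ep/r\leq D^5\), and hence
\begin{align}
a\leq t,\qquad\ell a^2\geq\tfrac1{10}\{\psi_p(r)+\log(1/q)\}.
\label{eq:a}
\end{align}

\medskip\noindent\emph{Step 1: The noise.}
Fix \(\ell\) disjoint blocks of size \(D\) outside \(S_0\). With probability \(1-q\), let \(\xi=0\). Otherwise, independently in each block, choose one coordinate uniformly and give it the value \(a\) or \(-a\) with equal probability. All other coordinates are zero.

We check Assumption~\ref{ass:noise}. Suppose first that \(a^2=2\log D\). Given \(\xi\neq0\), the moment generating function of one block at \(u\in\R^D\) is
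\begin{align*}
1+\frac1D\sum_j\{\cosh(au_j)-1\}\leq1+\frac1D\{\cosh(a\|u\|_2)-1\}\leq e^{\|u\|_2^2/2}.
\end{align*}
The first inequality compares power series, and the second is Lemma~\ref{lem:three}. Taking the product over blocks and mixing with the zero vector preserves the bound. Suppose instead that \(\ell a^2=2\log(1/q)\). Since \(\xi\) is symmetric and has norm \(a\sqrt\ell\) when it is nonzero, the same lemma gives
\begin{align*}
\E e^{\langle u,\xi\rangle}\leq1+q\{\cosh(a\sqrt\ell\,\|u\|_2)-1\}\leq e^{\|u\|_2^2/2}.
\end{align*}

\medskip\noindent\emph{Step 2: The design and the signal.}
Write \(S_0=S_1\cup\{*\}\), where \(|S_1|=s_1=s_0-1\geq\max\{4,\ell\}\). Let \(f_j\) be the standard basis vectors and \(f=\sum_{i\in S_1}f_i\). Fix \(0<\omega\leq t\sqrt{s_1}\), and put \(\gamma=a/2-a/(4\sqrt\ell)\in[a/4,a/2)\). Define
\begin{align*}
x_i&=f_i\quad(i\in S_1),\qquad x_*=\frac12f_*+\frac{t-\omega/2}{ts_1}f,\\
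x_j&=\frac12\Bigl(f_j+\frac{f_*}{\sqrt\ell}\Bigr)+\frac{t-\gamma-\omega/(2\sqrt\ell)}{ts_1}f\quad(j\notin S_0).
\end{align*}
The multiple of \(f\) has norm at most \(1/2\) in \(x_*\), and at most \(\min\{1/2,\ell^{-1/2}\}\) in \(x_j\). All columns therefore have norm at most one. After reordering the indices, the design is triangular with nonzero diagonal, so it is invertible and in general position.

To bound the spectral factors, let \(u=\sum_jb_jx_j\), where \(b\) is supported on \(S_0\cup J'\) with \(J'\cap S_0=\varnothing\) and \(|J'|\leq r\leq2\ell\). Reading off the coordinates of \(u\) in \(J'\), then \(*\), then \(S_1\), we find
\begin{gather*}
\|b_{J'}\|_2\leq2\|u\|_2,\qquad|b_*|\leq2\|u\|_2+\sqrt2\|b_{J'}\|_2\leq5\|u\|_2,\\
\|b_{S_1}\|_2\leq\|u\|_2+\tfrac12|b_*|+\sqrt2\|b_{J'}\|_2\leq7\|u\|_2.
\end{gather*}
For \(A_F=0\), it follows that \(\Gamma_F=\|\Sigma_F^{-1}\|_2\leq78\) whenever \(|F\triangle S_0|\leq r\).

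Let \(\mu/\sigma=Tf+\omega f_*\). For large \(T\), this is a combination of the columns in \(S_0\) with positive coefficients, which defines \(\beta_0\).

\medskip\noindent\emph{Step 3: The Lasso solution.}
Let \(J=\{j:\xi_j=a\}\), \(k=|J|\leq\ell\) and \(c=a/\{\sqrt\ell\,(1+k/\ell)\}\). We claim that \(R/\sigma\) equals
\begin{align*}
\varrho\coloneqq tf+\omega f_*+\xi-\frac c2\sum_{j\in J}\Bigl(f_j+\frac{f_*}{\sqrt\ell}\Bigr).
\end{align*}
The vector \(y/\sigma-\varrho\) is \(c\sum_{j\in J}x_j\) plus a multiple of \(f\), and for large \(T\) this multiple is positive for all values of \(\xi\). Moreover,
\begin{align*}
\langle x_i,\varrho\rangle&=t\quad(i\in S_1),\qquad\langle x_*,\varrho\rangle=t-\frac{ck}{4\sqrt\ell}\geq t-\frac a8,\\
\langle x_j,\varrho\rangle&=t-\gamma+\frac{\xi_j}2-\frac c4\Bigl(\one_{\{j\in J\}}+\frac k\ell\Bigr)\quad(j\notin S_0).
\end{align*}
The last expression equals \(t\) for \(j\in J\), and lies in \([t-a,t-\gamma]\subseteq[0,t)\) otherwise. The KKT conditions hold, which proves the claim.

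Thus \((E,s)=(S_0,z_0)\) if \(k=0\), and \(E=S_1\cup J\) with positive signs if \(k\geq1\). In both cases \(|E\triangle S_0|\leq\ell+1=r\). Also \(q_r\leq q\), so the instance belongs to \(\mathcal P\).

\medskip\noindent\emph{Step 4: The noise term.}
If \(k=0\), then \(v\) is supported on \(S_0\) and \(\langle v,\varepsilon\rangle=0\). If \(k\geq1\), solving the equations \(\langle x_j,v/\sigma\rangle=t\), \(j\in E\), within \(\col(X_E)\) gives
\begin{align*}
\frac v\sigma=tf+c'\sum_{j\in J}\Bigl(f_j+\frac{f_*}{\sqrt\ell}\Bigr),\qquad
c'=\frac{2\gamma+\omega/\sqrt\ell}{1+k/\ell}\geq\frac a4+\frac{\omega}{2\sqrt\ell}.
\end{align*}
Hence \(\langle v,\varepsilon\rangle=\sigma^2c'ka\). Since \(\E k=q\ell/2\),
\begin{align}
\E N_{\LS}\geq\frac{\sigma^2q}{n}\Bigl(\frac{\ell a^2}4+\frac\omega2\sqrt{\ell a^2}\Bigr).
\label{eq:lower}
\end{align}
Taking \(\omega=t\sqrt{s_1}\) and using \eqref{eq:a} proves the first assertion.

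For the second, take \(q=1\) and \(\omega^2=nM_*/\sigma^2\). If \(k=0\), then \(P_E^\perp\mu=0\). If \(k\geq1\), which has probability at least \(1/2\), then
\begin{align*}
\|P_E^\perp\mu\|_2^2=\sigma^2\omega^2\|P_E^\perp f_*\|_2^2=\frac{nM_*}{1+k/\ell}.
\end{align*}
Thus \(M_*/4\leq M\leq M_*\). Since \(\Ent(E)\leq\psi_p(r)\) and \(|E|\leq k_r\), \eqref{eq:small} gives \(\I\leq8\sigma^2\psi_p(r)/n\). Then \eqref{eq:a} and \eqref{eq:lower} yield \(\E N_{\LS}\gtrsim\I+\sqrt{\I M}\). The reverse inequality is \eqref{eq:ls}.
\end{proof}

\subsection{The sign term and the leading constant}

The term \(\kappa_\theta\E|E|\) in \(\I\) cannot be dropped. In the next example it is the only term present, and it gives the correct answer up to a universal factor.

\begin{proposition}[Sharpness of the sign term]
\label{prop:signlower}
Let \(n=p=s_0\) and \(t\geq1\). There is an instance with \(\Ent(E)=0\) and \(M=0\) in which
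\begin{align*}
\E N_{\LS}=4\lambda^2s_0e^{-2t^2}\geq e^{-2}\,\I.
\end{align*}
\end{proposition}

\begin{proof}
Let \(X=\sqrt nI_n\) and \(\beta_{0,j}=\lambda\) for all \(j\). Let the \(\varepsilon_j\) be independent, equal to each of \(\pm2\sigma t\) with probability \(e^{-2t^2}/2\), and zero otherwise. Assumption~\ref{ass:noise} holds by Lemma~\ref{lem:three}.

Since \(y_j/\sigma\in\{-t,t,3t\}\), we always have \(E=[p]\), \(v=\sigma ts\) and \(s_j\varepsilon_j=|\varepsilon_j|\). Therefore \(\E N_{\LS}=(2\sigma t/n)\sum_j\E|\varepsilon_j|=4\lambda^2s_0e^{-2t^2}\). The choice \(\theta=1/(2t^2)\) gives \(\I\leq4e^2\lambda^2s_0e^{-2t^2}\).
\end{proof}

\begin{remark}[Leading constant]
The constant \(2\) in the first inequality of Theorem~\ref{thm:main}(a) is optimal, even for Gaussian noise. Take \(X=\sqrt nI_n\), \(\beta_0=0\) and \(\varepsilon\sim N(0,\sigma^2I_n)\). Let \(\pi=\Pb(|\varepsilon_1|\geq\sigma t)\), and let \(\varphi\) be the standard normal density. As \(t\to\infty\),
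\begin{align*}
\E H_{\LS}=\lambda^2p\pi,\qquad
\E N_{\LS}=\frac{4\sigma^2}{n}\,pt\varphi(t)\sim2\lambda^2p\pi,\qquad
\I\leq\frac{2\sigma^2p}{n}\{h(\pi)+e\pi\}\sim\lambda^2p\pi.
\end{align*}
Hence \(\E N_{\LS}/\sqrt{\I\,\E H_{\LS}}\to2\).
\end{remark}

\section{Conclusion}

The noise term of a generalized ridge refit is controlled by the uncertainty in the unsigned Lasso support. The signs add an exponentially small amount, and no eigenvalue condition is needed. The local term of the resulting bound has the exact worst case order over sub-Gaussian noise laws, and the sign term and the leading constant are also sharp. We have not shown that the second term of Theorem~\ref{thm:local} is optimal. The bound computed from the data requires independent folds and a known value of \(\sigma\).

\appendix

\section{Proofs of Technical Lemmas}
\label{app:lemmas}

\begin{lemma}[Two Gaussian weights]
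\label{lem:two}
For \(b\geq0\) and \(x_1,x_2\in\R\),
\begin{align*}
\log\bigl(e^{-bx_1^2}+e^{-bx_2^2}\bigr)\leq\exp\{1-b(x_1-x_2)^2\}.
\end{align*}
\end{lemma}

\begin{proof}
Put \(\alpha=e^{-bx_1^2}/(e^{-bx_1^2}+e^{-bx_2^2})\), \(u=\alpha(1-\alpha)\) and \(a=b(x_1-x_2)^2\). The left side equals
\begin{align*}
h(\alpha)-b\{\alpha x_1^2+(1-\alpha)x_2^2\}\leq h(\alpha)-au,
\end{align*}
because a second moment is at least the variance. From \(\log(1/\alpha)\leq(1-\alpha)/\alpha\) we get
\begin{align*}
\alpha\log(1/\alpha)=(u+\alpha^2)\log(1/\alpha)\leq u\log(1/\alpha)+u.
\end{align*}
Adding the same inequality for \(1-\alpha\) gives \(h(\alpha)\leq u\log(1/u)+2u\). The maximum of \(u(2-a-\log u)\) over \(u>0\) is \(e^{1-a}\).
\end{proof}

\begin{lemma}[Projected noise on a rare event]
\label{lem:rare}
Let \(P\) be a deterministic orthogonal projection of rank at most \(m\), where \(m\geq1\), and let \(\Pb(\Omega)\leq\delta\leq1\). Then
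\begin{align*}
\E[\|P\varepsilon\|_2^2\one_\Omega]\leq4\sigma^2\delta\{m+\log(1/\delta)\}.
\end{align*}
\end{lemma}

\begin{proof}
We use Gaussian linearization, as in \citet{hsu2012}. For an independent standard Gaussian vector \(G\),
\begin{align*}
\E\exp\frac{\|P\varepsilon\|_2^2}{4\sigma^2}=\E\exp\frac{\langle PG,\varepsilon\rangle}{\sqrt2\,\sigma}\leq\E\exp\frac{\|PG\|_2^2}4\leq2^{m/2}\leq e^m.
\end{align*}
If \(\delta'=\Pb(\Omega)>0\), Jensen's inequality conditional on \(\Omega\) gives the claim with \(\delta'\) in place of \(\delta\). The function \(x\{m+\log(1/x)\}\) increases on \((0,1]\).
\end{proof}

\begin{lemma}[Three point laws]
\label{lem:three}
For \(a>0\) and \(x\in\R\),
\begin{align*}
1+e^{-a^2/2}\{\cosh(ax)-1\}\leq e^{x^2/2}.
\end{align*}
\end{lemma}

\begin{proof}
Comparing coefficients of \(x^{2k}\), it suffices to show that \(a^{2k}e^{-a^2/2}\leq\prod_{i=1}^k(2i-1)\) for \(k\geq1\). The left side is at most \((2k/e)^k\). By concavity of the logarithm,
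\begin{align*}
\sum_{i=1}^k\log(2i-1)\geq\frac12\int_0^{2k}\log u\,du=k\log(2k/e),
\end{align*}
which completes the proof.
\end{proof}

\end{document}
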